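\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}

\title{On the stability proof for data-driven MPC\\ with terminal ingredients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of the stability theorem of Berberich, K\"ohler,
M\"uller, and Allg\"ower for data-driven model predictive control (MPC) with
terminal ingredients. The hypotheses are theirs: a controllable and observable
linear system, noise-free and persistently exciting data, the usual terminal
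conditions, and a quadratic upper bound on the optimal cost. The proof uses no
detectability argument and no storage function. It rests on the observation
that the squared distance of the extended state from the setpoint is the
difference of two tails of one series, which forces these tails to decay
geometrically. We also verify their design of terminal ingredients by a single
substitution in its matrix inequality. An example shows that our decay rate is
the best one that depends only on the normalized cost bound and the number of
past samples in the extended state.
\end{abstract}

\section{Introduction}

A persistently exciting trajectory of a controllable linear time-invariant
(LTI) system spans all its trajectories of a given length \citep{willems2005}.
It can therefore replace the model in model predictive control (MPC)
\citep{yang2015,coulson2019}. Closed-loop guarantees for such schemes were
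obtained by \citet{berberich2021a} under terminal equality constraints, and by
\citet{berberich2021b} for a general terminal cost and terminal set. The main
theorem of the latter work (Theorem~8 there) asserts recursive feasibility,
constraint satisfaction, and exponential stability for an extended state that
consists of the last $l$ inputs and outputs.

The first two assertions follow from the classical shifting argument
\citep{chen1998,mayne2000}. The third needs more, because the stage cost is not
positive definite in the extended state. The survey by \citet{overview}
describes this lack of definiteness as the main technical difficulty in the
noise-free analysis. The established remedy is to note that the extended system
is detectable, to obtain from \citet{cai2008} a Lyapunov function for
input-output-to-state stability (IOSS), and to add a suitable multiple of this
storage function to the optimal cost, following \citet{grimm2005}.

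In this paper, we show that this construction can be left out. Let $E_t$ be the
sum of the squared closed-loop input and output errors from time $t-l$ onwards.
The squared error of the extended state at time $t$ equals $E_t-E_{t+l}$. The
usual bound on the closed-loop cost therefore reads
\[
E_{t+l}\leq c\,(E_t-E_{t+l}),
\]
and solving for $E_{t+l}$ gives geometric decay. This proves the full theorem
under its original hypotheses, namely noise-free persistently exciting data,
suitable terminal ingredients, and a quadratic upper bound on the optimal cost.
The resulting estimate has explicit constants and holds on the whole feasible
set. We also shorten the proof of the accompanying design result
\citep[Proposition~10]{berberich2021b}.

The IOSS construction is also used by \citet{berberich2022},
\citet{bongard2023}, and \citet{yang2026}. These works cover noisy data, which
we do not consider. The closest earlier simplification is due to
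\citet[Remark~3]{koehler2023}, who give an explicit storage function for
input-output models, see also \citet[Proposition~1]{bold2026}. Inserting it into
the original proof yields the simplest previous argument known to us, and
Remark~\ref{rk:compare} compares it with ours. The tools we use are classical.
Passing from summability to exponential decay goes back to \citet{datko1970},
and the rearrangement above is the hole-filling trick of \citet{widman1971}.
Tail inequalities for \emph{predicted} costs are common in MPC without terminal
constraints \citep{gruene2009,koehler2023}. Our contribution is to observe that
the tail inequality for the \emph{closed-loop} errors makes the detectability
step unnecessary.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:MPC} contains the
MPC scheme, the stability proof, and the design of terminal ingredients.
Section~\ref{sec:example} examines the decay rate in an example, and
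Section~\ref{sec:conclusion} concludes.

\paragraph{Notation.}
The integers in $[a,b]$ are $\I_{[a,b]}$, and the nonnegative integers are
$\I_{\geq0}$. For symmetric $P$ we set $\norm{x}_P^2\coloneqq x^\top Px$. The
smallest eigenvalue occurring in $Q$ or $R$ is $\lambda_{\min}(Q,R)$. Blocks
determined by symmetry are marked $\star$. The column $x_{[a,b]}$ stacks
$x_a,\dots,x_b$. For a sequence $\{x_k\}_{k=0}^{N-1}$, the Hankel matrix
$H_T(x)$ has the columns $x_{[j,j+T-1]}$, $j\in\I_{[0,N-T]}$.

\section{Preliminaries}\label{sec:prelim}

This section recalls how data represent the system
(Section~\ref{subsec:param}), defines the extended state
(Section~\ref{subsec:extended}), and states the control task
(Section~\ref{subsec:problem}). All of this material is known.

\subsection{Data-driven system parametrization}\label{subsec:param}

The plant is
\begin{equation}\label{eq:sys}
x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k,
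\end{equation}
where $x_k\in\R^n$, $u_k\in\R^m$, and $y_k\in\R^p$. Controllability of $(A,B)$
and observability of $(A,C)$ are standing assumptions. A \emph{trajectory} is an
input-output sequence that satisfies \eqref{eq:sys} for some state sequence. The
controller has access to one noise-free trajectory
$\{u_k^d,y_k^d\}_{k=0}^{N-1}$, but not to the system matrices.

\begin{definition}
The input $u^d$ is \emph{persistently exciting of order $T$} if the rows of
$H_T(u^d)$ are linearly independent.
\end{definition}

The MPC scheme is formulated by means of the following result.
\citet{berberich2021b} quote it without proof. We include a proof so that
nothing below depends on a citation. It uses the classical device of filtering
by the characteristic polynomial, compare \citet{green1986},
\citet{waarde2020}, and \citet{berberich2023}.

\begin{theorem}[\citealp{willems2005}]\label{thm:hankel}
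If $u^d$ is persistently exciting of order $T+n$, then the trajectories of
length $T$ are exactly the vectors in the image of
$\begin{bsmallmatrix}H_T(u^d)\\H_T(y^d)\end{bsmallmatrix}$.
\end{theorem}

\begin{proof}
Let $x^d$ be the state sequence of the data. A trajectory is a linear function
of its initial state and its input. It thus suffices to show that the vectors
$(x_j^d,u^d_{[j,j+T-1]})$, $j\in\I_{[0,N-T]}$, span $\R^{n+mT}$. With $\sigma$
the forward shift, a linear functional that vanishes on them gives a relation
\[
\eta x^d+\zeta(\sigma)u^d=0\quad\text{on }\I_{[0,N-T]},
\]
where $\eta$ is a row vector and $\zeta$ is a polynomial row vector of degree
less than $T$. Put $\chi(z)=\det(zI-A)$ and $S(z)=\operatorname{adj}(zI-A)$.
From $(\sigma I-A)x^d=Bu^d$ we get $\chi(\sigma)x^d=S(\sigma)Bu^d$. Applying
$\chi(\sigma)$ to the relation therefore gives $q(\sigma)u^d=0$ on
$\I_{[0,N-T-n]}$, where $q=\eta SB+\chi\zeta$ has degree less than $T+n$.
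Persistence of excitation forces $q=0$. Dividing by $\chi$, we find
$\zeta(z)+\sum_{k\geq0}\eta A^kBz^{-k-1}=0$ for large $|z|$. Hence $\zeta=0$ and
$\eta A^kB=0$ for all $k$, and controllability gives $\eta=0$.
\end{proof}

\subsection{Extended state representation}\label{subsec:extended}

Fix an upper bound $l\geq1$ on the lag of \eqref{eq:sys}. This means that the
matrix $\Phi_l$ with block rows $C,CA,\dots,CA^{l-1}$ has rank $n$. The extended
state is
\[
\xi_t\coloneqq\begin{bmatrix}u_{[t-l,t-1]}\\y_{[t-l,t-1]}\end{bmatrix}
\in\R^{n_\xi},\qquad n_\xi\coloneqq(m+p)l.
\]
Since $y_{[t-l,t-1]}-\Phi_lx_{t-l}$ is linear in $u_{[t-l,t-1]}$ and $\Phi_l$ is
injective, $x_{t-l}$ is a linear function of $\xi_t$, and then so is $x_t$.
Every trajectory therefore satisfies
\begin{equation}\label{eq:ext}
\xi_{t+1}=\tilde A\xi_t+\tilde Bu_t,\qquad y_t=\tilde C\xi_t+\tilde Du_t,
\end{equation}
where the first equation discards the oldest sample in $\xi_t$ and appends
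$(u_t,\tilde C\xi_t+\tilde Du_t)$. If there are several such representations, we
fix any one of them.

\subsection{Problem setting}\label{subsec:problem}

The constraints are $u_t\in\mathbb U\subseteq\R^m$ and
$y_t\in\mathbb Y\subseteq\R^p$ for $t\in\I_{\geq0}$. The task is to stabilize an
equilibrium $(u^s,y^s)\in\operatorname{int}(\mathbb U\times\mathbb Y)$, that is,
a pair whose constant repetition is a trajectory. Its extended state is denoted
by $\xi^s$. The closed loop starts at $t=0$ from the samples $\xi_0$ that the
plant produced at times $-l,\dots,-1$. For given $Q,R\succ0$, the stage cost is
\[
g(u,y)\coloneqq\norm{u-u^s}_R^2+\norm{y-y^s}_Q^2.
\]

\section{Data-driven MPC with terminal ingredients}\label{sec:MPC}

We restate the scheme of \citet{berberich2021b} in Section~\ref{subsec:scheme}
and give the new proof of their theorem in Section~\ref{subsec:stab}.
Section~\ref{subsec:design} treats their design procedure, which the stability
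proof does not use.

\subsection{MPC scheme}\label{subsec:scheme}

For a horizon $L\geq1$, the problem solved at time $t$ is
\begin{subequations}\label{eq:MPC}
\begin{align}
J_L^*(\xi_t)\coloneqq\min_{\alpha,\bar u,\bar y}\quad
&\sum_{k=0}^{L-1}g(\bar u_k,\bar y_k)+\norm{\bar\xi_L-\xi^s}_P^2\\
\text{s.t.}\quad
&\begin{bmatrix}\bar u_{[-l,L-1]}\\\bar y_{[-l,L-1]}\end{bmatrix}
=\begin{bmatrix}H_{L+l}(u^d)\\H_{L+l}(y^d)\end{bmatrix}\alpha,
\label{eq:MPC_hankel}\\
&\bar\xi_0=\xi_t,\\
&\bar\xi_L\in\Xi_f,\qquad
(\bar u_k,\bar y_k)\in\mathbb U\times\mathbb Y,\quad k\in\I_{[0,L-1]}.
\label{eq:MPC_con}
\end{align}
\end{subequations}
Here $\bar\xi_k$ is the extended state of $(\bar u,\bar y)$ at step $k$. The
controller picks any minimizer, marked by an asterisk, applies
$u_t=\bar u_0^*$, and repeats this at time $t+1$. As in the original
formulation, the scheme presupposes that the minimum is attained whenever the
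problem is feasible. This holds if $\mathbb U$, $\mathbb Y$, and $\Xi_f$ are
closed. The terminal ingredients $P$ and $\Xi_f$ obey the usual conditions.

\begin{assumption}\label{ass:term}
We have $P\succ0$, $\Xi_f\subseteq\mathbb U^l\times\mathbb Y^l$, and
$\xi^s\in\operatorname{int}(\Xi_f)$. There is a gain $K$ such that, for every
$\xi\in\Xi_f$, the vectors $u=u^s+K(\xi-\xi^s)$, $y=\tilde C\xi+\tilde Du$, and
$\xi^+=\tilde A\xi+\tilde Bu$ satisfy $\xi^+\in\Xi_f$,
$(u,y)\in\mathbb U\times\mathbb Y$, and
\begin{equation}\label{eq:term}
g(u,y)+\norm{\xi^+-\xi^s}_P^2\leq\norm{\xi-\xi^s}_P^2.
\end{equation}
\end{assumption}

\subsection{Closed-loop guarantees}\label{subsec:stab}

The remaining hypothesis concerns the optimal cost.

\begin{assumption}\label{ass:upper}
For some $c_u>0$, the bound $J_L^*(\xi)\leq c_u\norm{\xi-\xi^s}_2^2$ holds
wherever Problem~\eqref{eq:MPC} is feasible.
\end{assumption}

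Assumptions~\ref{ass:term} and~\ref{ass:upper} are Assumptions~5 and~7 of
\citet{berberich2021b}. There the two inequalities are written for $\xi^s=0$,
the normalization adopted in their proof. The next statement is their Theorem~8,
supplemented by explicit constants.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:term} and~\ref{ass:upper} hold, let $u^d$ be
persistently exciting of order $L+l+n$, and let Problem~\eqref{eq:MPC} be
feasible at $t=0$. Then, in closed loop,
\begin{enumerate}
\item[i)] Problem~\eqref{eq:MPC} is feasible for all $t\in\I_{\geq0}$,
\item[ii)] $u_t\in\mathbb U$ and $y_t\in\mathbb Y$ for all $t\in\I_{\geq0}$,
\item[iii)] $\xi^s$ is exponentially stable: with
$c\coloneqq c_u/\lambda_{\min}(Q,R)$,
\begin{equation}\label{eq:decay}
\norm{\xi_t-\xi^s}_2^2\leq(1+c)\Big(\frac{c}{1+c}\Big)^{\lfloor t/l\rfloor}
\norm{\xi_0-\xi^s}_2^2,\qquad t\in\I_{\geq0}.
\end{equation}
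\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Parts i) and ii)} follow from the standard shift. By
Theorem~\ref{thm:hankel}, \eqref{eq:MPC_hankel} is solvable for $\alpha$ exactly
when $(\bar u,\bar y)$ is a trajectory. Suppose the problem is feasible at time
$t$. Then $y_t=\bar y_0^*$ by \eqref{eq:ext}, so
$(u_t,y_t)\in\mathbb U\times\mathbb Y$ and $\xi_{t+1}=\bar\xi_1^*$. Prolong the
optimal trajectory by one step with the input $u^s+K(\bar\xi_L^*-\xi^s)$, and
delete its oldest sample. The resulting trajectory starts with $\xi_{t+1}$ and
satisfies \eqref{eq:MPC_con} by Assumption~\ref{ass:term}. It is thus feasible
at time $t+1$, and induction gives i) and ii). Its cost no longer contains
$g(u_t,y_t)$. By \eqref{eq:term}, its last stage cost and its terminal cost add
up to at most the old terminal cost. Hence
\begin{equation}\label{eq:decrease}
g(u_t,y_t)\leq J_L^*(\xi_t)-J_L^*(\xi_{t+1}).
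\end{equation}

\emph{Part iii).} Let
$E_t\coloneqq\sum_{k\geq t-l}\big(\norm{u_k-u^s}_2^2+\norm{y_k-y^s}_2^2\big)$.
Summing \eqref{eq:decrease} from time $t$ onwards and using $J_L^*\geq0$ gives
$\lambda_{\min}(Q,R)\,E_{t+l}\leq J_L^*(\xi_t)$, so the series converge. The
first $l$ terms of $E_t$ add up to $\norm{\xi_t-\xi^s}_2^2$. With
Assumption~\ref{ass:upper}, we obtain
\begin{equation}\label{eq:key}
E_{t+l}\leq c\,\norm{\xi_t-\xi^s}_2^2=c\,(E_t-E_{t+l}).
\end{equation}
Thus $E_{t+l}\leq\frac{c}{1+c}E_t$ and $E_0\leq(1+c)\norm{\xi_0-\xi^s}_2^2$.
Since $E_t$ is nonincreasing and $\norm{\xi_t-\xi^s}_2^2\leq E_t$, this proves
\eqref{eq:decay}.
\end{proof}

Once \eqref{eq:decrease} is known, the dynamics play no further role. Part iii)
uses only that $\xi_t$ lists $l$ samples of the signals that the cost penalizes.
In Lyapunov terms, $E_t$ is a function that contracts over several steps, in the
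spirit of \citet{aeyels1998}, and it is simply a tail of the closed-loop error
series.

\begin{remark}\label{rk:compare}
The shortest storage-function proof known to us also starts from
\eqref{eq:decrease}. Write $g_t=g(u_t,y_t)$ and $G_t=\sum_{k=1}^lg_{t-k}$. One
introduces the weighted sum $W_t=\sum_{k=1}^l\frac{l+1-k}{l}\,g_{t-k}$ of
\citet[Remark~3]{koehler2023} and verifies the dissipation identity
$W_{t+1}-W_t=g_t-G_t/l$. One then forms $V_t=J_L^*(\xi_t)+W_t$, checks
\[
G_t/l\leq V_t\leq(1+c)\,G_t,\qquad V_{t+1}\leq V_t-G_t/l,
\]
deduces that $V_t$ contracts, and compares $G_t$ with $\norm{\xi_t-\xi^s}_2^2$.
In our proof, the single line \eqref{eq:key} takes the place of the weights, the
dissipation identity, and the combined function with its three bounds. It also
improves the rate. The displayed bounds give the factor
$\big(1-\frac{1}{l(1+c)}\big)^l$ over $l$ steps. By Bernoulli's inequality, this
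is at least $\frac{c}{1+c}$, and strictly larger if $l\geq2$.
\end{remark}

\subsection{Data-driven design of terminal ingredients}\label{subsec:design}

\citet[Proposition~10]{berberich2021b} obtain terminal ingredients from a linear
matrix inequality in the data. Their proof applies four Schur complements and
the full-block S-procedure. For noise-free data, it is enough to evaluate the
inequality on one vector.

Let $T_y=\begin{bmatrix}0&\cdots&0&I\end{bmatrix}$ select the latest output from
an extended state, and put
$\Delta=\begin{bmatrix}\tilde C&\tilde D\end{bmatrix}$. Then
\begin{equation}\label{eq:split}
\begin{bmatrix}\tilde A&\tilde B\end{bmatrix}
=\begin{bmatrix}A'&B'\end{bmatrix}+T_y^\top\Delta,
\end{equation}
where the known map $(\xi,u)\mapsto A'\xi+B'u$ discards the oldest sample in
$\xi$ and appends $(u,0)$. From the data and their extended states $\xi_k^d$,
form
\[
Z\coloneqq\begin{bmatrix}\xi_l^d&\cdots&\xi_{N-1}^d\\
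u_l^d&\cdots&u_{N-1}^d\end{bmatrix},\qquad
Y\coloneqq\begin{bmatrix}y_l^d&\cdots&y_{N-1}^d\end{bmatrix},\qquad
\Omega\coloneqq\begin{bmatrix}T_y^\top Y\\-Z\end{bmatrix}.
\]
By \eqref{eq:ext}, $Y=\Delta Z$. The matrix called $\bar P_\Delta^w$ in the
original statement equals $-\Omega\Omega^\top$. Choose factors $Q_r$, $R_r$ with
$Q_r^\top Q_r=T_y^\top QT_y$ and $R_r^\top R_r=R$.

\begin{proposition}\label{prop:design}
Suppose that $\mathcal X\succ0$, $M$, and $\tau\geq0$ satisfy
\begin{equation}\label{eq:LMI}
\begin{bmatrix}
-\tau\Omega\Omega^\top-\begin{bmatrix}\mathcal X&0\\0&0\end{bmatrix}&
\begin{bmatrix}A'\mathcal X+B'M\\\mathcal X\\M\end{bmatrix}&0\\
\star&-\mathcal X&\begin{bmatrix}Q_r\mathcal X\\R_rM\end{bmatrix}^\top\\
\star&\star&-I
\end{bmatrix}\prec0.
\end{equation}
Put $P=\mathcal X^{-1}-T_y^\top QT_y$, $K=M\mathcal X^{-1}$, and
$\Xi_f=\{\xi\mid\norm{\xi-\xi^s}_P^2\leq\beta\}$. Then
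Assumption~\ref{ass:term} holds for every $\beta>0$ with
$\Xi_f\subseteq\mathbb U^l\times\mathbb Y^l$.
\end{proposition}

\begin{proof}
Deviations from the equilibrium also obey \eqref{eq:ext}, so we may take
$(u^s,y^s)=0$. Let $\xi\neq0$ be arbitrary, and define $u$, $y$, and $\xi^+$ as
in Assumption~\ref{ass:term}. With $w=\mathcal X^{-1}\xi^+$, evaluate the
quadratic form in \eqref{eq:LMI} on the nonzero column
\[
\big(w,\ \Delta^\top T_yw,\ \mathcal X^{-1}\xi,\ Q_r\xi,\ R_ru\big).
\]
The term containing $\tau$ is $-\tau\norm{(Y-\Delta Z)^\top T_yw}_2^2=0$. By
\eqref{eq:split}, the remaining terms give
\[
-w^\top\mathcal Xw+2w^\top\xi^+-\norm{\xi}_{\mathcal X^{-1}}^2
+\norm{Q_r\xi}_2^2+\norm{R_ru}_2^2<0.
\]
Since $T_y\xi^+=y$, this says
\[
\norm{\xi}_P^2>\norm{\xi^+}_{\mathcal X^{-1}}^2+\norm{u}_R^2
=\norm{\xi^+}_P^2+g(u,y).
\]
The middle expression is nonnegative, so $P\succ0$. The outer expressions give
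\eqref{eq:term}, which is trivial for $\xi=0$. The sublevel set $\Xi_f$ is
therefore an invariant neighborhood of the equilibrium. Finally, if
$\xi\in\Xi_f$, then $(u,y)$ is the latest sample in
$\xi^+\in\Xi_f\subseteq\mathbb U^l\times\mathbb Y^l$, so it lies in
$\mathbb U\times\mathbb Y$.
\end{proof}

The substitution is the usual way of verifying the easy direction of an
S-procedure. The original statement also bounds the trace of $\mathcal X^{-1}$
in order to tune performance, and this condition is not needed for the
conclusion. Like the original, Proposition~\ref{prop:design} assumes that
\eqref{eq:LMI} is feasible, which requires $Z$ to have full row rank.

\section{Example}\label{sec:example}

We show that the factor $c/(1+c)$ in \eqref{eq:decay} cannot be lowered in any
estimate whose constants depend only on $c$ and $l$. Given $c>0$ and $l\geq1$,
let $a=\sqrt{c/(1+c)}$ and consider the scalar plant
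\[
y_k=ay_{k-l}+bu_k,\qquad b\neq0.
\]
Its realization with state $y_{[k-l,k-1]}$ is controllable and has $\Phi_l=aI$.
In particular, every vector in $\R^{2l}$ occurs as an extended state. Take the
setpoint $0$, any horizon $L$, any data persistently exciting of order $L+2l$,
and
\[
\mathbb U=\mathbb Y=\R,\quad\Xi_f=\R^{2l},\quad Q=R=1,\quad P=cI,\quad K=0.
\]
Since $(1+c)a^2=c$, the input $u_k=0$ gives
\[
y_k^2+c\norm{\xi_{k+1}}_2^2-c\norm{\xi_k}_2^2=-c\,u_{k-l}^2\leq0.
\]
Hence Assumption~\ref{ass:term} holds. Summing this inequality over the horizon
shows that Assumption~\ref{ass:upper} holds with $c_u=c$, for every $b$.

Start the closed loop with $y_{-1}=1$ and all other entries of $\xi_0$ equal to
zero. By \eqref{eq:decrease}, $u_t^2\leq J_L^*(\xi_0)\leq c$ for all $t$ and
$b$. For each fixed $j$, the entry $y_{jl-1}$ of $\xi_{jl}$ therefore tends to
$a^j$ as $b\to0$. Suppose that
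$\norm{\xi_{jl}}_2^2\leq\kappa r^j\norm{\xi_0}_2^2$ for all $j$, with
$\kappa,r>0$ depending only on $c$ and $l$. Letting $b\to0$ gives
$a^{2j}\leq\kappa r^j$ for all $j$, and so $r\geq a^2=c/(1+c)$.

\section{Conclusion}\label{sec:conclusion}

We reproved the stability theorem of \citet{berberich2021b} for noise-free data
under its original assumptions. After the standard shifting argument,
exponential stability follows from one inequality between two tails of the
closed-loop error series. The resulting rate is optimal among estimates that
depend only on $c_u/\lambda_{\min}(Q,R)$ and $l$. We also verified, by a single
substitution, that every solution of their matrix inequality yields valid
terminal ingredients.

\end{document}
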